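\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Admissible Penalty Schedules for the\\ Stochastic Proximal Distance Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal distance algorithm solves a constrained problem by increasing a penalty $\rho_k$ whose reciprocal is also its step size. Existing guarantees for convergence of its iterates on general convex problems require $\sum\rho_k^{-2}<\infty$, with or without subsampling. We determine exactly which nondecreasing penalties and which batch sizes $b_k$ give convergence. Besides $\sum\rho_k^{-1}=\infty$ and $\sum b_k^{-1}\rho_k^{-2}<\infty$, one further condition is necessary and sufficient. It is $\inf_k\rho_k/\sqrt k>0$ for general convex losses, and $\sum\rho_k^{-3}<\infty$ for losses with Lipschitz gradient. When it fails, every solution is a cluster point for a generic loss, and nonconvergence occurs even in least squares. We also find the worst-case order of the batch objective error. The fastest polynomial schedule lies on the boundary in both cases: it is admissible for nonsmooth losses and inadmissible for smooth ones.
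\end{abstract}

\section{Introduction}
Many estimators are defined by minimizing an average loss over a set of structured parameters,
\begin{equation}\label{problem}
\min_\theta\ F(\theta)=\E f(\theta;z)\qquad\text{s.t. }\theta\in C,
\end{equation}
where $z$ follows an empirical or a population distribution. The proximal distance algorithm \cite{LK,KZL} adds the penalty $\frac\rho2\dist(\theta,C)^2$ to $F$ and takes majorization-minimization steps while raising $\rho$. Each step costs one projection onto $C$ and one unconstrained proximal map of the loss.

Jiang and Xu \cite{JX} introduced a subsampled version and observed that $1/\rho_k$ acts as a learning rate. For smooth, strictly convex, coercive problems they proved almost sure convergence under $\rho_k=\rho_1k^\gamma$ with $1/2<\gamma\le1$, and noted that the proof also covers the full batch. This range comes from stochastic approximation, where square summable steps control the noise. In the full batch there is no noise, and projected gradient descent on a smooth convex loss converges for all vanishing, nonsummable steps. Their experiments also show progress at $\gamma=1/3$.

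These observations raise a question about the dual role of $\rho_k$. \emph{Once sampling noise is accounted for, does the penalty impose a growth condition of its own, and what is it?}

We show that it does, and that the condition depends on the smoothness of the loss. For general convex losses it is $\rho_k\ge r\sqrt k$ for some $r>0$, which allows the squared steps to have infinite sum. For losses with $\nu$-H\"older gradient it is $\sum\rho_k^{-2-\nu}<\infty$. The characterizations hold for arbitrary nondecreasing penalties and arbitrary batch sizes. The first also gives the exact condition on monotone steps in Passty's splitting method for two convex functions on $\R^p$.

Section 2 reviews related results, and Section 3 sets up the iteration and explains the mechanism. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses what remains open. Proofs are in the Appendix.

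\section{Background and Motivation}
\paragraph{Proximal Splitting}
Write $\prox_\phi(x)$ for the minimizer of $\phi(\theta)+\frac12\|\theta-x\|^2$ and $P_C$ for the projection onto $C$. The batch algorithm alternates $\prox_{F/\rho_k}$ with $P_C$, so it is a case of backward-backward splitting. Passty \cite{Pa} proved ergodic convergence of that method for steps in $\ell^2\setminus\ell^1$. The same steps underlie the convergence theorems for incremental and stochastic proximal methods in \cite{Be,AD}. Finite error bounds for the stochastic iteration, under further step size rules, appear in \cite{PN}.

\paragraph{Diagonal Penalty Methods}
The batch algorithm is also a proximal gradient method for $\frac12\dist(\cdot,C)^2+\rho_k^{-1}F$. The standard hypothesis for convergence of such diagonal schemes is the summability condition of Attouch and Czarnecki \cite{AC,ACP}. For a squared distance penalty it reduces to $\sum\rho_k^{-2}<\infty$. A refinement in \cite{ACC} measures how far the penalized minimum falls below the constrained one. For a smooth loss with nonzero gradient at the solution, that deficit has order $1/\rho$, which leads to the same requirement. The recent analysis of Bo\c t, Chenchene, Csetnek and Hulett \cite[Theorem 2.3]{BCCH}, specialized to our setting, gives convergence of the iterates for $1/2<\gamma\le1$.

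\paragraph{Slow Schedules}
For slowly varying parameters, it is known that the distance to a bounded solution set tends to zero in finite dimension \cite{BC,Ca}, and that trajectories can track a path of penalized minimizers \cite{ACo}. Neither fact gives convergence to a point, and central paths of convex problems can oscillate \cite{GGK,BP}. Nonconvergent iterates have recently been constructed for a variable smoothing method \cite{Ta} and for mini-batch subgradient steps \cite{Ko}. We know of no earlier necessary and sufficient condition on the penalty.

\section{Separating the Penalty from the Noise}
To distinguish the two roles of $\rho_k$, we let the batch size vary. At step $k$, draw $b_k$ fresh independent copies of $z$ and let $F_k$ be the average of their losses. The value $b_k=\infty$ denotes the full batch, $F_k=F$. From a fixed $\theta_0\in\R^p$ and $x_0=P_C(\theta_0)$, iterate
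\begin{equation}\label{algo}
\theta_k=\prox_{F_k/\rho_k}(x_{k-1}),\qquad x_k=P_C(\theta_k).
\end{equation}
Batches of fixed size drawn without replacement, as in \cite{JX}, are covered by treating the whole batch as one observation. We study the feasible iterates $x_k$.

\paragraph{Intuition and Convergence}
The following heuristic is not used in the proofs. Let $C=\{(u,v):|u|\le1,\ v\ge0\}$, and suppose that $F(u,v)=v+v^2/(2+u)$ near the segment of solutions. The point $\theta_k$ lies outside $C$, at $v\approx-1/\rho_k$. There the loss has slope of order $\rho_k^{-2}$ in $u$, so the iterate slides along the segment by about $\rho_k^{-3}$. If these displacements have infinite sum, a loss whose slope changes sign at successively smaller depths can move the iterate back and forth forever.

A kink behaves differently. The term $\epsilon\{-v-\delta(2+u)\}_+$ has slope $\epsilon\delta$ in $u$, but is felt only while $1/\rho_k\gtrsim\delta$. It produces a total displacement of about $\epsilon\delta\sum_{\rho_k\lesssim1/\delta}\rho_k^{-1}$. When $\rho_k=\sqrt k$ this is $O(\epsilon)$ uniformly in $\delta$, and the kink sizes of a convex Lipschitz function of one variable are summable. This suggests convergence at the endpoint.

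\paragraph{Contrast to Prior Work}
Projected gradient descent, and the constrained proximal step of \cite{AD}, evaluate the loss only on $C$. The drift above arises because the proximal step in \eqref{algo} is unconstrained, which is the feature that makes it cheap. The drift runs along the solution set, so it cannot be seen under the strict convexity assumed in \cite{JX}. Nonunique solutions can arise from collinear designs or piecewise linear losses.

\section{Theoretical Analysis}
We first list our assumptions.

\begin{assumption}\label{a1}
The sequences $\rho_k>0$ and $b_k\in\mathbb N\cup\{\infty\}$ are deterministic, and $\rho_k$ is nondecreasing with $\rho_k\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The set $C\subset\R^p$ is closed and convex, and the solution set $S$ of \eqref{problem} is nonempty. Each $f(\cdot;z)$ is finite and convex, each $f(\theta;\cdot)$ is integrable, and all subgradients of $f(\cdot;z)$ at $\theta$ have norm at most $G(1+\|\theta\|)$.
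\end{assumption}

The growth bound holds for any finite family of losses that are Lipschitz or have Lipschitz gradients. Some results also use a smoothness index $\nu\in[0,1]$.

\begin{assumption}\label{a3}
$F(\theta+v)+F(\theta-v)-2F(\theta)\le L\|v\|^{1+\nu}$ for all $\theta,v\in\R^p$.
\end{assumption}

For convex $F$ this says, up to the constant, that $\nabla F$ is $\nu$-H\"older if $\nu>0$ and that $F$ is Lipschitz if $\nu=0$.

Let $F_*$ be the optimal value. Fix a multiplier $g$, that is, a subgradient of $F$ at a solution $x_*$ with $\langle g,c-x_*\rangle\ge0$ for all $c\in C$. Write $\E_k$ for expectation given the first $k$ batches, and set
\[
\Gamma_k=G(1+G/\rho_1)(1+\|x_{k-1}\|),\qquad e_k=\frac{4\Gamma_k^2}{b_k\rho_k^2}.
\]
Our main tool is a stability estimate whose only error term comes from sampling.

\begin{proposition}\label{lyap}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\rho_k\ge r\sqrt k$ for all $k$, with $r>0$. There is a nonnegative adapted sequence $U_k$, with $U_0=4\|g\|^2/r^2$, such that for every $x_*\in S$,
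\[
\E_{k-1}\big[\|x_k-x_*\|^2+U_k\big]\le\|x_{k-1}-x_*\|^2+U_{k-1}+2e_k.
\]
\end{proposition}

In the full batch this gives $\|x_k-x_*\|^2\le\|x_0-x_*\|^2+4\|g\|^2/r^2$. The usual estimate has $\|g\|^2\sum_{j\le k}\rho_j^{-2}$ as its last term, which diverges for $\rho_k=r\sqrt k$.

Call $(\rho_k,b_k)$ \emph{admissible} for a class of problems if, for every problem in the class and every $\theta_0$, the sequence $x_k$ converges almost surely to a point of $S$. The learning rate interpretation suggests the conditions
\begin{equation}\label{RM}
\sum_k\frac1{\rho_k}=\infty,\qquad\sum_k\frac1{b_k\rho_k^2}<\infty.
\end{equation}
The next two theorems identify what must be added to them.

\begin{theorem}\label{nonsmooth}
Under Assumption \ref{a1}, a schedule is admissible for the problems satisfying Assumption \ref{a2} if and only if \eqref{RM} holds and
\begin{equation}\label{weak}
\inf_k\rho_k/\sqrt k>0.
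\end{equation}
These conditions are already necessary for Lipschitz losses in dimension at most two.
\end{theorem}

\begin{theorem}\label{smooth}
Fix $0<\nu\le1$. Under Assumption \ref{a1}, a schedule is admissible for the problems satisfying Assumptions \ref{a2} and \ref{a3} if and only if \eqref{RM} holds and
\begin{equation}\label{cube}
\sum_k\rho_k^{-2-\nu}<\infty.
\end{equation}
\end{theorem}

Table \ref{tab} specializes these results to polynomial schedules. With a fixed batch size, the range in \cite{JX} is exact for general convex problems, and it needs neither smoothness nor uniqueness. Growing batches enlarge the range until the penalty condition takes over.

\begin{table}[ht]
\centering
\caption{Admissible exponents for $\rho_k=\rho_1k^\gamma$}\label{tab}
\begin{tabular}{lcc}
\toprule
Batch size & General convex loss & Lipschitz gradient\\
\midrule
fixed & $\frac12<\gamma\le1$ & $\frac12<\gamma\le1$\\[2pt]
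$\lceil k^\beta\rceil$, $\beta>0$ & $\frac12\le\gamma\le1$ & $\max\{\frac13,\frac{1-\beta}2\}<\gamma\le1$\\[2pt]
full & $\frac12\le\gamma\le1$ & $\frac13<\gamma\le1$\\
\bottomrule
\end{tabular}
\end{table}

The deterministic argument also applies when the projection is replaced by a second proximal map.

\begin{corollary}\label{passty}
Let $\rho_k$ satisfy Assumption \ref{a1}. Consider proper closed convex functions $F,J$ on $\R^p$ such that $\partial F+\partial J$ has a zero. The iteration $x_k=\prox_{J/\rho_k}(\prox_{F/\rho_k}(x_{k-1}))$ converges to a minimizer of $F+J$, for every such pair and every start, if and only if $\sum\rho_k^{-1}=\infty$ and \eqref{weak} holds.
\end{corollary}

We next describe how convergence fails. Let $C$ be closed and convex, and let $g$ be a unit vector. Let $T$ be a compact convex set of minimizers of $\langle g,\cdot\rangle$ over $C$, with more than one point. Such $g$ and $T$ exist whenever $C$ has a flat face, as do $\ell_1$ balls, boxes and simplices of dimension at least two. Let $\mathcal H_\nu(T)$ consist of the convex $h:\R^p\to[0,\infty)$ that vanish on $T$ and satisfy the inequality of Assumption \ref{a3} with $L=1$. Under locally uniform convergence this space is completely metrizable.

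\begin{theorem}\label{generic}
Let Assumption \ref{a1} hold. Suppose that $\nu=0$ and \eqref{weak} fails, or that $0<\nu\le1$ and \eqref{cube} fails. For every $h$ in a dense $G_\delta$ subset of $\mathcal H_\nu(T)$, the loss $F=\langle g,\cdot\rangle+h$ has solution set $T$ on $C$, and from every start, every point of $T$ is a cluster point of the full batch iterates.
\end{theorem}

Our last theorem shows that the boundary schedules are the ones a user would choose to minimize the objective error.

\begin{theorem}\label{rate}
Let Assumptions \ref{a2} and \ref{a3} hold with $C$ compact and $0\le\nu\le1$. In the full batch with $\rho_k=\rho_1k^\gamma$, $0<\gamma<1$,
\[
F(x_k)-F_*\le K\big(k^{-(1-\gamma)}+k^{-(1+\nu)\gamma}\big),
\]
where $K$ depends only on $\rho_1,\gamma,\nu,L,\diam C$ and a bound on the subgradients of $F$ on $C$.
\end{theorem}

Section 5 shows that both terms are attained in the worst case. The best exponent is therefore $\gamma=1/(2+\nu)$. For nonsmooth losses it gives order $k^{-1/2}$ together with convergent iterates. For Lipschitz gradients it gives order $k^{-2/3}$, but is inadmissible. Admissible exponents approach that order, whereas exponents $\gamma>1/2$ do not reach $k^{-1/2}$.

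\paragraph{Novelty of Theoretical Devices}
The main new device is the sequence $U_k$. We compare the current step with each earlier one, shrunk toward a solution by the ratio of the two penalties. We then average these comparisons with weights whose mean penalty is proportional to $\sum_{j\le k}\rho_j^{-1}$. Condition \eqref{weak} guarantees that such weights exist, however irregular the schedule. The second device is a family of arbitrarily small convex perturbations that steer the iterates to any chosen solution as soon as the growth condition fails.

Several other ingredients are borrowed. Energies combining a squared distance with a weighted penalized gap are standard \cite{BCCH}, and comparison with mixtures of past iterates is used in \cite{ZG}. Lemma \ref{five} is a five-point inequality in the sense of \cite{CT}. The sampling bound is the replace-one stability argument of \cite{BE}, applied to proximal mini-batches in \cite{WWS}. Cancelling the part of an energy that does not depend on the solution follows \cite{JR}. The shifted comparison point in the sufficiency half of Theorem \ref{smooth} parallels the one that gives cubic errors for random reshuffling \cite{MKR}. Finally, the order $k^{-1/2}$ is familiar for nonsmooth problems under increasing quadratic penalties \cite{LFL}; the interest of Theorem \ref{rate} is in $\nu>0$ and in its relation to admissibility.

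\section{Worked Examples}
\paragraph{Constrained Least Squares}
One might hope that more derivatives would permit slower penalties still. They do not, because the curvature of the constraint can produce the same drift.

\begin{proposition}\label{ls}
Let Assumption \ref{a1} hold with $\sum\rho_k^{-3}=\infty$, and let
\[
F(u,v,w)=\tfrac12(v+w)^2+\tfrac12(w+1)^2.
\]
There is a closed convex $C\subset\R^3$ with solution set $[-1,1]\times\{(0,0)\}$ such that, from every start, every solution is a cluster point of the full batch iterates.
\end{proposition}

\paragraph{Error from Short Steps}
Fix a horizon $k$ and put $t=\sum_{j\le k}\rho_j^{-1}$. Take $C=[0,1]$, $x_0=1$ and $F(\theta)=\theta/(2t)$, whose slope is at most $\rho_1/2$. Then $x_k=1/2$ and the error is $1/(4t)$. This has order $k^{-(1-\gamma)}$, matching the first term in Theorem \ref{rate}.

\paragraph{Error from a Weak Penalty}
Take $C=[0,1/\rho_1]\times\{0\}$ and $F(u,v)=v+|u+v|^{1+\nu}$. Write $x_k=(u_k,0)$, with $u_0=1/\rho_1$. If $u_{k-1}\ge1/\rho_k$, then
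\[
\theta_k=(u_{k-1},-1/\rho_k)-\tau(1,1),\qquad 0\le2\tau\le u_{k-1}-1/\rho_k,
\]
since the proximal map of $|u+v|^{1+\nu}$ shrinks $u+v$ toward zero and preserves $u-v$. By induction $u_k\ge1/\rho_k$ for all $k$. The error is at least $\rho_k^{-1-\nu}$, matching the second term.

\section{Discussion}
The penalty in the proximal distance algorithm is subject to three separate requirements. The steps must have infinite total length, the sampling noise must have finite total variance, and the penalty must grow fast enough to stop the drift caused by evaluating the loss outside $C$. With a fixed batch size the second requirement implies the third. With growing or full batches the third can decide whether the iterates converge.

The necessity statements are worst-case results. The losses in Theorem \ref{generic} come from a category argument and have nonunique solutions, so they do not conflict with successful runs at $\gamma=1/3$ on particular problems. We do not know whether every slow schedule converges in the full batch when both $F$ and $C$ are semialgebraic. We have also left open the exact conditions for nonmonotone penalties and for the Nesterov acceleration used in \cite{KZL}.

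\appendix
\section*{Appendix}
\section{Proofs of Theoretical Results}
\subsection{Preliminary Lemmas}
A multiplier exists because $F$ is finite and convex. If $x_*'$ is another solution, then $0=F(x_*')-F_*\ge\langle g,x_*'-x_*\rangle\ge0$. Hence the same $g$ serves at every solution, and
\[
h(\theta)=F(\theta)-F_*-\langle g,\theta-x_*\rangle
\]
is nonnegative, vanishes on $S$, and does not depend on $x_*\in S$. For $a\in\R^p$ and $c\in C$, define
\begin{align}
M_\rho(a,c)&=2\rho\{F(a)-F_*\}+\rho^2\|a-c\|^2+\|g\|^2\notag\\
&=2\rho\{h(a)+\langle g,c-x_*\rangle\}+\|\rho(a-c)+g\|^2\ \ge0.\label{M}
\end{align}
We abbreviate $M_k=M_{\rho_k}(\theta_k,x_k)$ and $R_k=\|x_k-x_*\|^2$.

We also justify the description of Assumption \ref{a3}. It gives $F(x+v)-F(x)-\langle q,v\rangle\le L\|v\|^{1+\nu}$ for $q\in\partial F(x)$. For $q'\in\partial F(x')$, convexity then yields $\langle q'-q,v\rangle\le L(\|v\|+\|x'-x\|)^{1+\nu}$. Taking $\|v\|=\|x'-x\|>0$ gives $\|q'-q\|\le2^{1+\nu}L\|x'-x\|^\nu$. In particular, the subgradients of such an $F$ grow at most linearly. The converse follows by integrating along segments.

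\begin{lemma}\label{five}
For all $a\in\R^p$ and $c\in C$,
\[
\|x_k-c\|^2+\frac2{\rho_k}F_k(\theta_k)+\|\theta_k-x_k\|^2\le\|x_{k-1}-c\|^2+\frac2{\rho_k}F_k(a)+\|a-c\|^2.
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_k$ and $x=x_{k-1}$. Strong convexity of the two subproblems gives
\begin{gather*}
\tfrac2{\rho_k}F_k(\theta)+\|\theta-x\|^2+\|\theta-a\|^2\le\tfrac2{\rho_k}F_k(a)+\|a-x\|^2,\\
\|\theta-x_k\|^2+\|x_k-c\|^2\le\|\theta-c\|^2.
\end{gather*}
Add these and use the identity
\[
\|a-x\|^2+\|\theta-c\|^2-\|\theta-x\|^2-\|\theta-a\|^2=\|a-c\|^2+\|x-c\|^2-\|\theta+c-a-x\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{noise}
Under Assumptions \ref{a1} and \ref{a2}, the points $x_{k-1},\theta_k,x_k$ are within $\Gamma_k/\rho_k$ of one another. Replacing one draw in batch $k$ moves $\theta_k$ by at most $2\Gamma_k/(b_k\rho_k)$. If $a$ and $c\in C$ are bounded functions of the first $k-1$ batches, then
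\begin{equation}\label{step}
\E_{k-1}\big[\|x_k-c\|^2+\rho_k^{-2}M_k\big]\le\|x_{k-1}-c\|^2+\rho_k^{-2}M_{\rho_k}(a,c)+e_k.
\end{equation}
\end{lemma}
\begin{proof}
Since $\rho_k(x_{k-1}-\theta_k)\in\partial F_k(\theta_k)$, monotonicity of $\partial F_k$ gives
$\|\theta_k-x_{k-1}\|\le G(1+\|x_{k-1}\|)/\rho_k$. The other two distances are no larger, because $x_{k-1}\in C$. Thus each iterate is bounded by a deterministic constant depending on $k$, and all expectations exist. Moreover, all possible values of $\theta_k$ lie in a ball about $x_{k-1}$ on which every $f(\cdot;z)$ is $\Gamma_k$-Lipschitz.

If $b_k=\infty$, then \eqref{step} is Lemma \ref{five}. Otherwise let $\theta'$ result from replacing the draw $z_i$ by $z_i'$. Adding the strong convexity inequalities of the two proximal problems gives
\[
\rho_k\|\theta_k-\theta'\|^2\le\frac{f(\theta';z_i)-f(\theta_k;z_i)+f(\theta_k;z_i')-f(\theta';z_i')}{b_k}\le\frac{2\Gamma_k}{b_k}\|\theta_k-\theta'\|.
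\]
If $z_i'$ is an independent copy, then $\E_{k-1}f(\theta';z_i)=\E_{k-1}F(\theta_k)$. Averaging over $i$, we obtain
$\E_{k-1}[F(\theta_k)-F_k(\theta_k)]\le2\Gamma_k^2/(b_k\rho_k)$. Since $\E_{k-1}F_k(a)=F(a)$, Lemma \ref{five} now gives \eqref{step}.
\end{proof}

\begin{lemma}\label{seq}
Let $D_k,a_k\ge0$, with $D_k-D_{k-1}\to0$ and $\sum a_k=\infty$, and let $\sum\xi_k$ converge. Suppose that for each $\varepsilon>0$ there is $\mu>0$ such that, for all large $k$,
\[
D_{k-1}\ge\varepsilon\quad\Longrightarrow\quad D_k\le D_{k-1}-\mu a_k+\xi_k.
\]
Then $D_k\to0$.
\end{lemma}
\begin{proof}
We have $D_j<\varepsilon$ infinitely often, since otherwise $D_k\to-\infty$. For large $k$ with $D_k\ge\varepsilon$, let $j<k$ be the last such index. Then $j\to\infty$ with $k$, and $D_k\le D_{j+1}+\sum_{i=j+2}^k\xi_i\le\varepsilon+o(1)$.
\end{proof}

\begin{lemma}\label{opial}
Let Assumptions \ref{a1} and \ref{a2} and conditions \eqref{RM} hold. Suppose that $U_k\ge0$ does not depend on $x_*$, and that $R_k+U_k$ has a finite limit almost surely for each $x_*\in S$. Then $x_k$ converges almost surely to a point of $S$.
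\end{lemma}
\begin{proof}
Almost surely $x_k$ and $\Gamma_k$ are bounded, so $\sum e_k<\infty$ and $x_k-x_{k-1}\to0$. Put $D_k=\dist(x_k,S)^2$ and $\zeta_k=D_k-\E_{k-1}D_k$. Take $a=c=P_S(x_{k-1})$ in \eqref{step}, and use $F(\theta_k)\ge F(x_{k-1})-\Gamma_k^2/\rho_k$, to obtain
\[
D_k\le D_{k-1}-\frac2{\rho_k}\Big\{F(x_{k-1})-F_*-\frac{\Gamma_k^2}{\rho_k}\Big\}+e_k+\zeta_k.
\]
If $b_k=\infty$, then $\zeta_k=0$. Otherwise, replacing one draw changes $D_k$ by at most
$4(\sqrt{D_{k-1}}+\Gamma_k/\rho_k)\Gamma_k/(b_k\rho_k)$. By the Efron--Stein inequality, a function of $b$ independent variables that changes by at most $d$ in each has variance at most $bd^2/2$. Hence
\[
\E_{k-1}\zeta_k^2\le2(\sqrt{D_{k-1}}+\Gamma_k/\rho_k)^2e_k.
\]
These conditional variances are almost surely summable, so the martingale $\sum\zeta_k$ converges almost surely. On a bounded path, compactness makes $F(x_{k-1})-F_*$ bounded away from zero when $D_{k-1}\ge\varepsilon$. Lemma \ref{seq} gives $D_k\to0$, so every cluster point lies in $S$.

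Choose finitely many points of $S$ that affinely span it. Subtracting the corresponding sequences $R_k+U_k$ cancels $U_k$. Thus, almost surely, $\langle x_k,v\rangle$ converges for every $v$ parallel to the affine hull of $S$. The difference of two cluster points is both parallel and orthogonal to that hull, so it is zero.
\end{proof}

\subsection{Proof of Proposition \ref{lyap}}
\begin{proof}
Set $\rho_0=0$ and $M_0=\|g\|^2$. For $0\le i<k$, let $\lambda=\rho_i/\rho_k\in[0,1]$ and
\[
a=(1-\lambda)x_*+\lambda\theta_i,\qquad c=(1-\lambda)x_*+\lambda x_i\in C.
\]
Convexity gives $\rho_k\{F(a)-F_*\}\le\rho_i\{F(\theta_i)-F_*\}$, and $\rho_k(a-c)=\rho_i(\theta_i-x_i)$. Therefore $M_{\rho_k}(a,c)\le M_i$. Also, $\|x-c\|^2$ differs from $(1-\lambda)\|x-x_*\|^2+\lambda\|x-x_i\|^2$ by a quantity independent of $x$. Multiplying \eqref{step} by $\rho_k$ yields
\begin{equation}\label{past}
\E_{k-1}\Big[(\rho_k-\rho_i)(R_k-R_{k-1})+\rho_i\big(\|x_k-x_i\|^2-\|x_{k-1}-x_i\|^2\big)+\frac{M_k-M_i}{\rho_k}\Big]\le\rho_ke_k.
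\end{equation}

We now choose weights for the index $i$. Put
\[
\kappa=\frac{r^2}4,\qquad s_k=\kappa\sum_{j=1}^k\frac1{\rho_j},\qquad\alpha_k=\frac{s_k-s_{k-1}}{\rho_k-s_{k-1}}=\frac\kappa{\rho_k(\rho_k-s_{k-1})}.
\]
The growth condition gives $s_k\le r\sqrt k/2\le\rho_k/2$, so $0<\alpha_k<1$. Define probability weights $\pi_k$ on $\{0,\dots,k\}$ by $\pi_0(0)=1$ and
\[
\pi_k(k)=\alpha_k,\qquad\pi_k(i)=(1-\alpha_k)\pi_{k-1}(i)\quad(i<k).
\]
By induction, $\sum_i\pi_k(i)\rho_i=s_k$. Let
\[
W_k(x)=\sum_i\pi_k(i)\rho_i\|x-x_i\|^2,\qquad\bar M_k=\sum_i\pi_k(i)M_i,\qquad U_k=\frac{W_k(x_k)}{\rho_{k+1}-s_k}+\frac{\bar M_k}\kappa.
\]
Then $U_k$ is nonnegative by \eqref{M}, it does not depend on $x_*$, and $U_0=4\|g\|^2/r^2$.

Average \eqref{past} with weights $\pi_{k-1}$ and divide by $\rho_k-s_{k-1}\ge\rho_k/2$:
\[
\E_{k-1}\Big[R_k-R_{k-1}+\frac{W_{k-1}(x_k)-W_{k-1}(x_{k-1})}{\rho_k-s_{k-1}}+\frac{\alpha_k}\kappa(M_k-\bar M_{k-1})\Big]\le2e_k.
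\]
The last term in the bracket equals $(\bar M_k-\bar M_{k-1})/\kappa$. Furthermore, $W_k(x_k)=(1-\alpha_k)W_{k-1}(x_k)$ and $1-\alpha_k=(\rho_k-s_k)/(\rho_k-s_{k-1})$, so
\[
\frac{W_{k-1}(x_k)}{\rho_k-s_{k-1}}=\frac{W_k(x_k)}{\rho_k-s_k}\ge\frac{W_k(x_k)}{\rho_{k+1}-s_k}.
\]
The bracket is therefore at least $R_k+U_k-R_{k-1}-U_{k-1}$.
\end{proof}

\subsection{Proof of Theorems \ref{nonsmooth} and \ref{smooth}}
We use the following case of the Robbins--Siegmund theorem \cite{RS}. If $V_k\ge0$ is adapted and $\E_{k-1}V_k\le(1+a_k)V_{k-1}+a_k$ for a deterministic summable sequence $a_k\ge0$, then $V_k$ has a finite limit almost surely.

\begin{proof}
\emph{Sufficiency.} For fixed $x_*$ there is a constant $K$ with $e_k\le K(1+R_{k-1})/(b_k\rho_k^2)$. Under \eqref{RM} and \eqref{weak}, Proposition \ref{lyap} and the Robbins--Siegmund theorem show that $R_k+U_k$ converges almost surely. Lemma \ref{opial} gives convergence of $x_k$.

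Under Assumption \ref{a3}, we have $h(x_*+v)\le L\|v\|^{1+\nu}$, since $h\ge0$ and $h(x_*)=0$. Take $a=x_*-g/\rho_k$ and $c=x_*$. By \eqref{M}, $M_{\rho_k}(a,c)=2\rho_kh(a)$, so
\begin{equation}\label{shift}
\E_{k-1}\big[R_k+\rho_k^{-2}M_k\big]\le R_{k-1}+2L\|g\|^{1+\nu}\rho_k^{-2-\nu}+e_k.
\end{equation}
Under \eqref{RM} and \eqref{cube}, $R_k$ thus converges almost surely, and Lemma \ref{opial} applies with $U_k=0$.

\emph{Necessity.} If $\sum\rho_k^{-1}<\infty$, take $C=[0,\infty)$, $f(\theta;z)=\theta$ and $x_0>\sum\rho_k^{-1}$. The iterates have a positive limit, which is not a solution.

If $\sum b_k^{-1}\rho_k^{-2}=\infty$, take $C=\R$ and $f(\theta;z)=z\theta$, with $z$ a uniform random sign. The increments of $x_k$ are independent, centered and uniformly bounded, with variances $b_k^{-1}\rho_k^{-2}$. By Kolmogorov's three-series theorem, $x_k$ almost surely does not converge. Both examples are linear, so they belong to every class considered.

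If \eqref{weak} or \eqref{cube} fails, apply Theorem \ref{generic}, proved independently below, with $C=[-1,1]\times[0,1]$, $g=(0,1)$ and $T=[-1,1]\times\{0\}$. Setting $f(\cdot;z)=F$ for all $z$ gives nonconvergent iterates whatever the batch sizes.
\end{proof}

\subsection{Proof of Corollary \ref{passty}}
\begin{proof}
Necessity follows from Theorem \ref{nonsmooth}, with $J$ the indicator of $C$. For sufficiency, let $S$ be the set of minimizers of $F+J$ and $m$ the minimum. Choose $g\in\partial F(x_*)\cap(-\partial J(x_*))$ at a zero $x_*$, and put $\theta_k=\prox_{F/\rho_k}(x_{k-1})$. Replace \eqref{M} by
\[
M_\rho(a,c)=2\rho\{F(a)+J(c)-m\}+\rho^2\|a-c\|^2+\|g\|^2\ge\|\rho(a-c)+g\|^2.
\]
In the proof of Lemma \ref{five}, the second inequality gains $2J(x_k)/\rho_k$ on the left and $2J(c)/\rho_k$ on the right. This proves \eqref{step} with $e_k=0$. Convexity of $F$ and $J$ gives $M_{\rho_k}(a,c)\le M_i$ as before, where $a=c$ is the chosen solution when $i=0$. The proof of Proposition \ref{lyap} then shows that $R_k+U_k$ is nonincreasing for every solution. In particular, $x_k$ is bounded.

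Put $D_k=\dist(x_k,S)^2$ and $Q_k=(M_k-\|g\|^2)/(2\rho_k)$. Then
\[
D_k\le D_{k-1}-2Q_k/\rho_k,\qquad Q_k\ge\tfrac{\rho_k}2\|\theta_k-x_k\|^2-\|g\|\,\|\theta_k-x_k\|.
\]
Along any subsequence with $\limsup Q_k\le0$, we have $\theta_k-x_k\to0$, and lower semicontinuity gives $D_k\to0$. So for each $\varepsilon>0$ there is $\mu>0$ such that, for large $k$, $D_k\ge\varepsilon$ implies $D_k\le D_{k-1}-\mu/\rho_k$. Hence $D_k$ eventually falls below $\varepsilon$ and stays there. The last paragraph of the proof of Lemma \ref{opial} finishes the argument.
\end{proof}

\subsection{Proof of Theorem \ref{generic}}
We first construct a profile that produces infinite total drift. Derivatives of convex functions of one variable are right derivatives.

\begin{lemma}\label{profile}
Under the hypotheses of Theorem \ref{generic}, there is a convex $\psi:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$ and with $\psi'\le1/4$ on $[0,1]$, such that:

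(a) for $1\le\omega\le2$, the function $\omega\psi(\|\cdot\|/\omega)$ satisfies Assumption \ref{a3} with $L=1$;

(b) the function $\Delta(t)=t\psi'(t)-\psi(t)$ satisfies $\sum_k\rho_k^{-1}\Delta(1/(8\rho_k))=\infty$.
\end{lemma}
\begin{proof}
For $\nu>0$, take $\psi(t)=t^q/8$ with $q=1+\nu$. Then $\Delta=\nu\psi$, which gives (b). Part (a) follows from
\[
\|x+v\|^q+\|x-v\|^q\le2(\|x\|^2+\|v\|^2)^{q/2}\le2\|x\|^q+2\|v\|^q.
\]
For $\nu=0$, choose $k_j\uparrow\infty$ with $k_j/\rho_{k_j}^2\ge4^j$, and put
\[
\delta_j=\frac1{16\rho_{k_j}},\qquad\psi(t)=\frac14\sum_{j\ge1}2^{-j}(t-\delta_j)_+.
\]
This function is $\frac14$-Lipschitz, which gives (a), and it is positive for $t>0$ because $\delta_j\to0$. Also $\Delta(t)=\frac14\sum_{\delta_j\le t}2^{-j}\delta_j$. The terms with $k\le k_j$ in (b) therefore sum to at least $2^{-j}k_j/(64\rho_{k_j}^2)\ge2^j/64$.
\end{proof}

The function $\Delta$ is nonnegative and nondecreasing, and $\Delta(t)\le t/4$ for $t\le1$. For $t\ge0$ and $1\le\omega\le2$,
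\begin{equation}\label{persp}
\omega\psi(t/\omega)-2\psi(t/2)=\int_\omega^2\Delta(t/u)\,du\ge(2-\omega)\Delta(t/2).
\end{equation}
For a target $y\in T$, define
\[
\omega(\sigma)=2-\frac{\|\sigma-y\|}{\diam T},\qquad H_y(\theta)=\min_{\sigma\in T}\ \omega(\sigma)\,\psi\Big(\frac{\|\theta-\sigma\|}{\omega(\sigma)}\Big).
\]
The perspective $(v,\omega)\mapsto\omega\psi(\|v\|/\omega)$ is jointly convex and nonincreasing in $\omega$, and $\omega(\sigma)$ is concave. So the expression minimized is jointly convex in $(\theta,\sigma)$, and $H_y$ is convex. The inequality in Assumption \ref{a3} is preserved by pointwise minima. Hence $H_y\in\mathcal H_\nu(T)$, and $H_y>0$ off $T$.

For $h\in\mathcal H_\nu(T)$ and $0<\delta<1$, set
\begin{equation}\label{select}
h_{y,\delta}(\theta)=(1-\delta)\min_{\|v\|\le\delta}h(\theta+v)+\delta H_y(\theta).
\end{equation}
For the same reasons, this function lies in $\mathcal H_\nu(T)$. It is positive off $T$ and tends to $h$ locally uniformly as $\delta\to0$. Its first term vanishes within distance $\delta$ of $T$.

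\begin{lemma}\label{steer}
For $F=\langle g,\cdot\rangle+h_{y,\delta}$, the full batch iterates converge to $y$ from every start.
\end{lemma}
\begin{proof}
Translate so that $y=0$. Then $\langle g,\cdot\rangle$ vanishes on $T$ and is nonnegative on $C$. Take $k$ so large that $\eta=1/\rho_k\le\delta$, and define
\[
\varphi_k(t)=-t+\frac{t^2}{2\eta}+2\delta\psi(t/2),\qquad t\ge0.
\]
Its derivative is at most $-1/4$ on $[0,\eta/2]$ and is nonnegative on $[\eta,\infty)$. So its minimum $m_k$ is attained at some $t^*\le\eta$. For $a=-t^*g$, the first term of \eqref{select} vanishes and $H_y(a)\le2\psi(t^*/2)$. Thus $F(a)+\|a\|^2/(2\eta)\le m_k$.

Let $t_k=\max\{-\langle g,\theta_k\rangle,0\}$. Every point of $C$ is at distance at least $t_k$ from $\theta_k$, so
\[
F(\theta_k)+\frac{\|\theta_k-x_k\|^2}{2\eta}\ge-t_k+\delta H_y(\theta_k)+\frac{t_k^2}{2\eta}.
\]
Lemma \ref{five} with $c=0$ now gives
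\begin{equation}\label{drift}
\|x_k\|^2\le\|x_{k-1}\|^2-2\eta(A_k+\delta B_k),
\end{equation}
where $A_k=\varphi_k(t_k)-m_k\ge0$ and $B_k=H_y(\theta_k)-2\psi(t_k/2)$. Let $\sigma_k$ attain the minimum in $H_y(\theta_k)$, and put $d_k=\|\theta_k-\sigma_k\|\ge t_k$. By \eqref{persp},
\[
B_k\ge2\{\psi(d_k/2)-\psi(t_k/2)\}+\frac{\|\sigma_k\|}{\diam T}\Delta(t_k/2)\ge0.
\]
Therefore $\|x_k\|$ is eventually nonincreasing, with some limit $\ell$.

Suppose that $\ell>0$. By Lemma \ref{noise}, $t_k\le\|\theta_k-x_{k-1}\|\to0$, so $d_k+\|\sigma_k\|\ge\|\theta_k\|\ge2\ell/3$ for large $k$. For large $k$, one of three cases then occurs:
\begin{itemize}
\item $t_k\le\eta/4$, in which case $A_k\ge\varphi_k(\eta/4)-\varphi_k(\eta/2)\ge\eta/16$;
\item $d_k\ge\ell/3$, in which case $B_k\ge\psi(\ell/6)$;
\item $t_k>\eta/4$ and $\|\sigma_k\|\ge\ell/3$, in which case $B_k\ge\ell\,\Delta(\eta/8)/(3\diam T)$.
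\end{itemize}
Since $\Delta(\eta/8)\le\eta/32$, in every case $A_k+\delta B_k\ge\mu\Delta(\eta/8)$ for a constant $\mu>0$. Summing \eqref{drift} contradicts Lemma \ref{profile}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
For fixed $k$, the iterate $x_k$ is nonexpansive in $\theta_0$. It is continuous in $h$, because minimizers of uniformly strongly convex functions are continuous under locally uniform convergence. For $y\in T$ and $N\in\mathbb N$, let $O_{y,N}$ consist of those $h\in\mathcal H_\nu(T)$ such that
\[
\min_{\dist(\theta,T)=1/N}h(\theta)>0\qquad\text{and}\qquad\sup_{\|\theta_0\|\le N}\|x_k-y\|<1/N\ \text{ for some }k\ge N.
\]
This set is open. Pointwise convergence of nonexpansive maps is uniform on compact sets, so by Lemma \ref{steer} it contains every $h_{y,\delta}$. It is therefore dense.

By Baire's theorem, the intersection over all $N$ and all $y$ in a countable dense subset of $T$ is a dense $G_\delta$. Any $h$ in it is positive off $T$ by convexity, so the solution set is $T$. From every start, the set of cluster points is closed and contains a dense subset of $T$, hence all of $T$.
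\end{proof}

\subsection{Proof of Theorem \ref{rate}}
\begin{proof}
Here $e_k=0$ and $R_k\le(\diam C)^2$. Let $G_0$ bound the subgradients of $F$ on $C$. Then $\|g\|\le G_0$, and $\|\theta_k-x_k\|\le G_0/\rho_k$ as in Lemma \ref{noise}. Summing \eqref{shift} over the indices in $(k/2,k]$ shows that some $j$ in this range has
\[
M_j=O(k^{2\gamma-1}+k^{-\nu\gamma}).
\]
For $j<l\le k$, apply \eqref{past} at step $l$ with $i=l-1$; its derivation did not use \eqref{weak}. It gives
\[
M_l\le M_{l-1}+\tau_l(R_{l-1}-R_l),\qquad\tau_l=\rho_l(\rho_l-\rho_{l-1}).
\]
On this range, the two factors of $\tau_l$ are monotone, of sizes $O(k^\gamma)$ and $O(k^{\gamma-1})$. The maximum and total variation of $\tau_l$ are thus $O(k^{2\gamma-1})$. Summation by parts yields $M_k\le M_j+O(k^{2\gamma-1})$.

Finally, Assumption \ref{a3} at $\theta_k$ and $h\ge0$ give $h(x_k)\le2h(\theta_k)+L\|x_k-\theta_k\|^{1+\nu}$. By \eqref{M},
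\[
F(x_k)-F_*=h(x_k)+\langle g,x_k-x_*\rangle\le\frac{M_k}{\rho_k}+L\Big(\frac{G_0}{\rho_k}\Big)^{1+\nu}=O(k^{\gamma-1}+k^{-(1+\nu)\gamma}).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{ls}}
\begin{proof}
Let $T=[-1,1]\times\{0\}\subset\R^2$ and $\psi(t)=t^2/8$. For $h\in\mathcal H_1(T)$, take
\[
C=\{(u,v,w):w\ge h(u,v)\}.
\]
If $h>0$ off $T$, the solution set is $S=T\times\{0\}$. Projecting $(a,w)\in\R^2\times\R$ onto $C$ amounts to minimizing the strongly convex function $\|\cdot-a\|^2+(h(\cdot)-w)_+^2$, so the iterates are continuous in $h$. By the category argument for Theorem \ref{generic}, it suffices to prove that $x_k\to(y_1,0,0)$ when $h$ has the form \eqref{select} with $y=(y_1,0)$. Identifying $T$ with $[-1,1]$, we then have
\begin{equation}\label{epi}
w\ge\delta\min_{|\sigma|\le1}\frac{(u-\sigma)^2+v^2}{8\omega(\sigma)}\quad\text{on }C,\qquad\omega(\sigma)=2-\frac{|\sigma-y_1|}2.
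\end{equation}

Write $\eta=1/\rho_k$. Let $F^\eta(c)=\min_a\{F(a)+\|a-c\|^2/(2\eta)\}$ and $q_\eta(c)=F^\eta(c)-F^\eta(0)$. Minimizing over $a$ in Lemma \ref{five} gives
\begin{equation}\label{env}
\|x_k-c\|^2\le\|x_{k-1}-c\|^2-2\eta\{q_\eta(x_k)-q_\eta(c)\},\qquad c\in C.
\end{equation}
For least squares with design $X$ and residual $\varrho$ at $c$, one has $F^\eta(c)=\frac12\varrho^\top(I+\eta XX^\top)^{-1}\varrho$. Here $\varrho=(v+w,w+1)$ and $XX^\top=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, so
\begin{equation}\label{q}
(1+3\eta+\eta^2)\,q_\eta(u,v,w)=(1+\eta)w-\eta v+\frac{1+\eta}2v^2+vw+\frac{2+\eta}2w^2.
\end{equation}
The quadratic part is at least $(v^2+w^2)/6$. Together with \eqref{epi}, this gives constants $\mu,K>0$ such that $q_\eta\ge\mu\dist(\cdot,S)^2-K\eta^2$ on $C$ for $\eta\le1$. Since $q_\eta=0$ on $S$, taking $c=P_S(x_{k-1})$ in \eqref{env} yields
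\[
(1+2\mu\eta)\dist(x_k,S)^2\le\dist(x_{k-1},S)^2+2K\eta^3.
\]
The steps vanish and have infinite sum, so $\dist(x_k,S)\to0$. In particular, $x_k$ is bounded and $x_k-x_{k-1}\to0$.

Write $x_k=(u_k,v_k,w_k)$, and let $\sigma_k$ attain the minimum in \eqref{epi}. Then $v_k$, $w_k$ and $u_k-\sigma_k$ tend to zero. The continuous function
\[
\chi(\sigma)=\Big(1+\frac\delta{4\omega(\sigma)}\Big)^{-1}
\]
has its unique maximum $\chi_*=(1+\delta/8)^{-1}$ at $y_1$. At $x_k$, the right side of \eqref{q} is at least $(1-|v_k|)w_k+v_k^2/2-\eta v_k$. Using $w_k\ge\delta v_k^2/(8\omega(\sigma_k))$ and completing the square, we get
\[
q_\eta(x_k)\ge-\tfrac12\eta^2\{\chi(\sigma_k)+o(1)\}.
\]
For $\eta\le\delta$, the point $c_k=(y_1,\ \chi_*\eta,\ \delta\chi_*^2\eta^2/16)$ lies in $C$, and \eqref{q} gives $q_\eta(c_k)=-\frac12\eta^2\{\chi_*+o(1)\}$. With $D_k=\|x_k-c_k\|^2$, inequality \eqref{env} becomes
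\[
D_k\le D_{k-1}-\rho_k^{-3}\{\chi_*-\chi(\sigma_k)-o(1)\}+O(\|c_k-c_{k-1}\|).
\]
The last term is summable because $\rho_k$ is monotone. Both $D_k$ and $D_{k-1}$ equal $(\sigma_k-y_1)^2+o(1)$. Lemma \ref{seq} with $a_k=\rho_k^{-3}$ therefore gives $D_k\to0$, and $x_k\to(y_1,0,0)$.
\end{proof}

\end{document}
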